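\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}

\title[Self-normalized sums over sparsely convex sets]{Central limit theorem and sharp Berry--Esseen rate for self-normalized sums: from hyper-rectangles to all convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the normal approximation of the component-wise self-normalized sum of $n$ independent centered random vectors in $\R^p$ with independent components. Earlier high dimensional results for this statistic concern hyper-rectangles. We treat, for every $1\le s\le p$, the class of $s$-sparsely convex sets, which consists of the hyper-rectangles when $s=1$ and of all convex sets when $s=p$. Put $k=\min(s,\sqrt p)$ and $\ell=\log(ep/k^2)$. Under bounded standardized moments of order $2+\delta$, $0<\delta\le1$, the worst-case error has the exact order
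$\min\{1,\,n^{-\delta/2}k\ell^{1+\delta/2}\}$,
uniformly in $n$, $p$ and $s$. In particular, three moments give a central limit theorem over all convex sets when $p=o(n)$. For symmetric entries and identically distributed components we find a necessary and sufficient condition for the central limit theorem which involves no moment assumption. Under bounded standardized fourth moments it reads $k\ell^2=o(n)$, that is, $p=o(n^2)$ for all convex sets. The upper bounds also hold for the component-wise Student's t statistic.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Consider random vectors $X_i=(X_{i1},\dots,X_{ip})$, $1\le i\le n$, where $n\ge2$, and write
\[
S_{nj}=\sum_{i=1}^nX_{ij},\qquad B_{nj}^2=\sum_{i=1}^n\E X_{ij}^2,\qquad V_{nj}^2=\sum_{i=1}^nX_{ij}^2 .
\]
The normalized sum is $U_n=(S_{nj}/B_{nj})_{j\le p}$ and the self-normalized sum is $T_n=(S_{nj}/V_{nj})_{j\le p}$, with $0/0=0$. In all our results the $np$ entries $X_{ij}$ are independent, so the natural approximation to $T_n$ is the standard Gaussian vector $Z$ in $\R^p$. A uniform central limit theorem (UCLT) over a class $\A$ of sets asserts that
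\[
\tau_{n,\A}=\sup_{A\in\A}\big|\Pb(T_n\in A)-\Pb(Z\in A)\big|\to0\quad\text{as }n\to\infty .
\]
How fast $p$ may grow depends on the class. We consider
\begin{itemize}
\item $\A^{re}$, the hyper-rectangles;
\item $\A^{con}$, all convex Borel sets;
\item $\A^{sp}(s)$, $s\in\{1,\dots,p\}$, the $s$-sparsely convex sets of \cite{CCK17}. These have the form
\begin{equation}\label{eq:sparse}
A=\big\{y\in\R^p:\ (y_j)_{j\in J}\in A_J\text{ for every }J\subset\{1,\dots,p\}\text{ with }|J|=s\big\},
\end{equation}
where the $A_J\subset\R^J$ are arbitrary convex Borel sets.
\end{itemize}
The classes $\A^{sp}(s)$ increase from $\A^{sp}(1)=\A^{re}$ to $\A^{sp}(p)=\A^{con}$. They contain the acceptance region of the test based on the sum of the $s$ largest squared components. They also contain those of simultaneous tests based on sums, or sums of squares, over any family of overlapping groups of at most $s$ components. We abbreviate $\tau_{n,\A^{sp}(s)}$ to $\tau_n(s)$.

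For $U_n$, Chernozhukov, Chetverikov and Kato \cite{CCK13,CCK17} showed that under exponential moments $\log p$ may grow like a power of $n$ in the UCLT over $\A^{re}$. Sharp bounds for this class are in \cite{CCKK}. The paper \cite{CCK17} also covers $\A^{sp}(s)$, with constants depending on $s$. Over $\A^{con}$, the bound of Bentkus \cite{Be} was recently improved by Ling \cite{Li} and Zhilova \cite{Zh}. For independent components with bounded fourth moments, \cite[Theorem 1.5]{Zh} gives the sharp rate $\sqrt{p/n}$.

For $T_n$, our starting point is the work of Das \cite{Da}, in which the components of each $X_i$ are independent and identically distributed (iid). Let $d_{n,\delta}$ be Lyapunov's ratio of order $2+\delta$, defined in \eqref{eq:d} below. Theorems 1 and 6 of \cite{Da} state that $\tau_n(1)\to0$ if $\log p=o(d_{n,\delta}^2)$, and that
\begin{equation}\label{eq:das}
\tau_n(1)\le C_\delta\,d_{n,\delta}^{-(2+\delta)}\log^{1+\delta/2}(p\,d_{n,\delta}),\qquad0<\delta\le1 .
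\end{equation}
Later work has concentrated on dependent components. Chang et al.\ \cite{CTUK} bounded the error for the maximum, and Chernozhukov and Chetverikov \cite{CC} treated hyper-rectangles under a correlation gap. For iid vectors, Su and Zhao \cite{SZ} found the exact worst-case order over hyper-rectangles for every size of the gap. Das \cite{Da2} obtained Edgeworth expansions under Cram\'er's condition and more than three moments. All of these results are for $\A^{re}$ or its subclasses.

Here we keep the independence assumed in \cite{Da} and enlarge the class of sets. Throughout,
\begin{equation}\label{eq:kl}
k=\min(s,\sqrt p),\qquad \ell=\log(ep/k^2)\ge1 .
\end{equation}
Our main result, Theorem \ref{th:BE}, is that for all $1\le s\le p$
\begin{equation}\label{eq:main}
\tau_n(s)\le C\,d_{n,\delta}^{-(2+\delta)}\,k\,\ell^{1+\delta/2},
\end{equation}
where $C$ is absolute and the entries may all have different laws. We give a matching lower bound for every $n,p,s$ and $\delta$. The case $s=1$ contains \eqref{eq:das}. The dimension can still be exponential in a power of $n$ when $s$ itself is a small power of $n$. The rate stops growing at $s=\sqrt p$, where the sparse class is already as hard as $\A^{con}$. For $s=p$ we obtain the rate $\sqrt{p/n}$ from three moments, whereas the result of \cite{Zh} for $U_n$ uses four.

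For symmetric entries we go further. In the setting of \cite{Da}, Theorem \ref{th:sym} characterizes the UCLT over $\A^{sp}(s)$ for each individual array, without moment assumptions. Our results do not cover dependent components, so they complement those of \cite{CC,SZ}. Some restriction on dependence is unavoidable: under arbitrary dependence, even the UCLT over $\A^{re}$ requires $p=o(n^{\delta/2})$ in the worst case \cite{SZ}.

The proof in \cite{Da} factorizes the probability of a hyper-rectangle, which is impossible once $s\ge2$. Our replacement is Lemma \ref{lem:tensor}, which turns one dimensional tail estimates into a bound over $\A^{sp}(s)$ for an arbitrary product measure. We replace each component by a Gaussian one with probability $t$ and condition on the others. The remaining section of $A$ is convex, so its one dimensional Gaussian marginals are log-concave. Log-concavity lets us bound the cost of one replacement by the distance of the corresponding marginal from a constant. These distances are summed using sparsity, Bessel's inequality and an entropy inequality. The leading term has the integrable singularity $t^{-1/2}$, so no smoothing of $A$ is needed.

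Several ingredients are borrowed. Replacement in random order was used for maxima of sums in \cite{DZ}. Our uses of sparsity and of Bessel's inequality parallel the standard bounds on the total influence of narrow Boolean formulas and of monotone functions \cite{OD}. Influences of convex sets are studied in \cite{DNS}. The lower bounds use random polytopes, in the spirit of Nazarov \cite{Na}, and a coordinatewise replacement, as does the lower bound in \cite{Zh}. The polytopes are built from the likelihood ratio of the sparse detection problem, where the elbow at $s=\sqrt p$ is well known \cite{Ba,CCT}.

The one dimensional theory goes back to Efron \cite{Ef}; see \cite{PLS} for an account. From it we use the moderate deviation theorems of Jing, Shao and Wang \cite{JSW} and Wang \cite{Wa}, and a tail inequality of Pinelis \cite{Pi}.

Section \ref{sec:uclt} states the UCLTs for $T_n$, and Section \ref{sec:t} those for Student's statistic. The Berry--Esseen bounds from which they follow are in Section \ref{sec:BE}. Section \ref{sec:pf} contains all proofs.

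\section{UCLT for self-normalized sums}\label{sec:uclt}

In asymptotic statements $p$, $s$ and the laws of the entries may depend on $n$. We say that the \emph{components are identically distributed} if the law of $X_{ij}$ does not depend on $j$. We say that \emph{condition $(M_\delta)$} holds if $\E X_{ij}=0$, $\E|X_{ij}|^{2+\delta}<\infty$ and $B_{nj}>0$ for all $i,j$. In that case put
\begin{equation}\label{eq:d}
d_{n,\delta}=\min_{j\le p}\frac{B_{nj}}{\big(\sum_{i=1}^n\E|X_{ij}|^{2+\delta}\big)^{1/(2+\delta)}} .
\end{equation}
For iid entries with bounded standardized moment of order $2+\delta$, we have $d_{n,\delta}^{2+\delta}\asymp n^{\delta/2}$.

\subsection{Rate of growth of $p$ under $(2+\delta)$th absolute moment}

\begin{theo}\label{th:uclt}
Let $(M_\delta)$ hold for some $0<\delta\le1$. If $k\ell^{1+\delta/2}=o\big(d_{n,\delta}^{2+\delta}\big)$, then $\tau_n(s)\to0$.
\end{theo}

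When $d_{n,\delta}^{2+\delta}\asymp n^{\delta/2}$, the condition takes the following forms. Here $\epsilon>0$ is fixed, and the first row is the range found in \cite{Da}.
\[
\begin{array}{l|l|l}
\text{sparsity}&0<\delta\le1&\delta=1\\ \hline
s\text{ bounded}&\log p=o(n^{\delta/(2+\delta)})&\log p=o(n^{1/3})\\
s\le p^{1/2-\epsilon}&s^2\log^{2+\delta}p=o(n^{\delta})&s^2\log^3p=o(n)\\
s\ge\sqrt p&p=o(n^\delta)&p=o(n)
\end{array}
\]
None of these ranges can be enlarged.

\begin{proposition}\label{prop:nec}
\textup{(a)} Let $0<\delta\le2$. If $n^{-\delta/2}k\ell^{1+\delta/2}\not\to0$, there are arrays of iid symmetric entries with $\E X_{11}^2\ge1$ and $\E|X_{11}|^{2+\delta}\le2$ for which $\tau_n(s)\not\to0$.

\textup{(b)} Let the entries have any fixed common law with $\E X_{11}=0$, $\E X_{11}^4<\infty$ and $\E X_{11}^3\ne0$. Then $\tau_n(s)\to0$ if and only if $k\ell^{3/2}=o(\sqrt n)$.
\end{proposition}

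\subsection{Rate of growth of $p$ under symmetry}
Define
\[
\Lambda_{nj}=V_{nj}^{-4}\sum_{i=1}^nX_{ij}^4,\qquad \vartheta_n=\max_{j\le p}\E\min\big(1,\ell^2\Lambda_{nj}\big),
\]
with $\Lambda_{nj}=1$ if $V_{nj}=0$. We always have $1/n\le\Lambda_{nj}\le1$.

\begin{theo}\label{th:sym}
Let every $X_{ij}$ be symmetric about $0$. If $k\vartheta_n\to0$, then $\tau_n(s)\to0$. If moreover the components are identically distributed, then
\[
\tau_n(s)\to0\quad\Longleftrightarrow\quad k\vartheta_n\to0 .
\]
\end{theo}

For $p=1$ this is Egorov's criterion \cite{Eg} that $\max_iX_{i1}^2/V_{n1}^2\to0$ in probability. The next statement translates it into moment conditions.

\begin{proposition}\label{prop:sym}
Let every $X_{ij}$ be symmetric about $0$.

\textup{(a)} Theorem \ref{th:uclt} holds for all $0<\delta\le2$.

\textup{(b)} If the components are identically distributed, then $\tau_n(s)\to0$ implies $k\ell^2=o(n)$.
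\end{proposition}

Thus for iid symmetric entries with bounded standardized fourth moment, the UCLT holds over $\A^{re}$ exactly when $\log p=o(\sqrt n)$, and over $\A^{con}$ exactly when $p=o(n^2)$. No symmetric law does better. For comparison, \cite[Proposition 2.2]{Da} shows failure for the maximum with Rademacher entries when $\log p$ is at least of order $\sqrt{n\log n}$. We have not determined whether vanishing third moments can replace symmetry in part (a) for general $s$. For $s=1$ and four moments, see \cite[Theorem 3]{Da}.

\section{An application to Student's t statistic}\label{sec:t}

Student's statistic for the $j$th component can be written as
\[
W_{nj}=T_{nj}\Big(\frac{n-1}{n-T_{nj}^2}\Big)^{1/2}.
\]
It is infinite when $T_{nj}^2=n$, and then $W_n=(W_{nj})_{j\le p}$ belongs to no subset of $\R^p$. Let $\gamma_n(s)$ be defined as $\tau_n(s)$, with $W_n$ in place of $T_n$.

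\begin{theo}\label{th:t}
Theorem \ref{th:uclt}, Proposition \ref{prop:nec}\textup{(b)}, the first assertion of Theorem \ref{th:sym} and Proposition \ref{prop:sym}\textup{(a)} hold with $\gamma_n(s)$ in place of $\tau_n(s)$.
\end{theo}

For example, under bounded standardized third moments, Gaussian critical values are asymptotically valid for the largest sum of squared t statistics over any family of groups of size at most $s$, provided $s^2\log^3p=o(n)$ or $p=o(n)$.

\section{Sharp Berry--Esseen rate}\label{sec:BE}

From now on $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless we say otherwise.

\begin{theo}\label{th:BE}
Let $(M_\delta)$ hold for some $0<\delta\le1$. Then for all $n\ge2$ and $1\le s\le p$,
\[
\tau_n(s),\ \gamma_n(s)\ \le\ C\,\frac{k\,\ell^{1+\delta/2}}{d_{n,\delta}^{2+\delta}} .
\]
\end{theo}

The bound is optimal jointly in all its parameters. For $\delta=1$ it is attained by every skewed law with four moments.

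\begin{proposition}\label{prop:low}
\textup{(a)} For all $0<\delta\le2$, $n\ge2$ and $1\le s\le p$, there is an array of iid symmetric entries with $\E X_{11}^2\ge1$ and $\E|X_{11}|^{2+\delta}\le2$, so that $n^{\delta/2}/2\le d_{n,\delta}^{2+\delta}\le n^{\delta/2}$, for which
\[
\tau_n(s)\ge c\min\big\{1,\ n^{-\delta/2}k\ell^{1+\delta/2}\big\}.
\]

\textup{(b)} Let the entries have a fixed common law with $\E X_{11}=0$, $\E X_{11}^4<\infty$ and $\E X_{11}^3\neq0$. There are $c_0>0$ and $n_0$, depending only on this law, such that for all $n\ge n_0$ and $1\le s\le p$,
\[
\tau_n(s),\ \gamma_n(s)\ \ge\ c_0\min\big\{1,\ n^{-1/2}k\ell^{3/2}\big\}.
\]
\end{proposition}

Lower bounds of this type for $s=1$ appear in \cite[Proposition 4.1]{Da} and \cite[Proposition 2.10]{Da2}. Our last theorem is the quantitative form of Theorem \ref{th:sym}.

\begin{theo}\label{th:BEsym}
Let every $X_{ij}$ be symmetric about $0$. Then for all $n\ge2$ and $1\le s\le p$,
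\[
\tau_n(s),\ \gamma_n(s)\ \le\ C\big\{k\vartheta_n+\log^2(ek)\sqrt{\vartheta_n}\big\}.
\]
If the components are identically distributed, then also $\tau_n(s)\ge c\min\{1,k\vartheta_n\}$.
\end{theo}

We do not claim that the second term is optimal. The two bounds match whenever the first term dominates. For instance, a fixed non-degenerate symmetric law with four moments has $\tau_{n,\A^{con}}\asymp\sqrt p/n$ for $n\log^4n\le p\le n^2$.

\section{Proofs of the Results}\label{sec:pf}

Let $N$ be a standard normal variable, with law $\nu$, density $\phi$ and distribution function $\Phi$. Put $\bPhi=1-\Phi$ and $\br t=1+|t|$. For $t\ge0$ we use freely that
\[
\bPhi(t)\asymp\phi(t)/\br t,\qquad \int_{|y|>t}\br y^8\,d\nu(y)\le Ce^{-t^2/4}.
\]
Since $s\le k^2$ and $\log(ep)=\ell+2\log k$, we have for $2\le q\le4$
\begin{equation}\label{eq:logs}
\log(es)\le2\log(ek),\qquad \log(ep)\le2\ell\log(ek),\qquad \log(es)\log^{q/2}(ep)\le Ck\ell^{q/2}.
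\end{equation}

We quote four results.
\begin{itemize}
\item[(R1)] \cite[Theorem 2.3]{JSW}. Under $(M_\delta)$ with $0<\delta\le1$, for $0\le t\le d_{n,\delta}$,
\[
\big|\Pb(S_{nj}\ge tV_{nj})/\bPhi(t)-1\big|\le C(\br t/d_{n,\delta})^{2+\delta}.
\]
\item[(R2)] \cite{Wa}. For a fixed common law with mean $0$, variance $\sigma^2>0$ and finite fourth moment, uniformly for $0\le t=O(n^{1/6})$,
\[
\Pb(T_{n1}\ge t)=\bPhi(t)\exp\Big(-\frac{t^3\,\E X_{11}^3}{3\sigma^3\sqrt n}\Big)\Big\{1+O\Big(\frac{\br t}{\sqrt n}\Big)\Big\}.
\]
\item[(R3)] \cite{Pi}. If the $\varepsilon_i$ are independent Rademacher variables and $\sum a_i^2=1$, then $\Pb(\sum a_i\varepsilon_i\ge t)\le C\bPhi(t)$ for $t\ge0$.
\item[(R4)] \cite{Pr}. Integrating out some variables of a log-concave function gives a log-concave function.
\end{itemize}

Call $\omega:(0,\infty)\to(0,\infty)$ \emph{moderate} if $\omega(x)$ is non-decreasing and $\omega(x)/x^4$ is non-increasing. For moderate $\omega$ and $\theta$, write $Y\in\mathcal C(\omega,\theta)$ if, for both signs and all $t\ge0$,
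\begin{align}
|\Pb(\pm Y>t)-\bPhi(t)|&\le\omega(\br t)\,\bPhi(t),\label{eq:C1}\\
|\E(\pm Y-t)_+-\E(N-t)_+|&\le\theta(\br t)\,\bPhi(t)/\br t .\label{eq:C2}
\end{align}
Then \eqref{eq:C1} also holds for $\Pb(\pm Y\ge t)$. The second condition controls the integrated tail error, which can be much smaller than the first condition suggests because of cancellation.

\subsection{Auxiliary Lemmas}

Part (b) of the first lemma is known \cite{Fr,BM}. We include its short proof.

\begin{lem}\label{lem:lc}
\textup{(a)} Let $v:\R\to[-\infty,\infty)$ be concave, $y\in\R$ and $h>0$. Then $|v|\ge|v(y)|/2$ on some subinterval of $[y-h,y+h]$ of length $h/4$.

\textup{(b)} Let $f$ be a log-concave probability density on $\R$ with bounded support and mean $\mu$. Then $\log f(\mu)\ge\int f\log f\ge\log f(y)-1$ for every $y$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:lc}]
(a) If $v(y)\le0$, use that $v\le v(y)$ on one side of $y$. Let $v(y)>0$. If $v(y+h/4)\ge v(y)/2$, take $[y,y+h/4]$. Otherwise concavity gives $v\le-v(y)/2$ on $[y+3h/4,y+h]$.

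(b) The first inequality is Jensen's. For $0<t<1$, integrate $f((1-t)y+tx)\ge f(y)^{1-t}f(x)^t$ in $x$ and apply Jensen's inequality again. This gives $1/t\ge f(y)^{1-t}\exp\{(t-1)\int f\log f\}$. Take logarithms, divide by $1-t$ and let $t\uparrow1$.
\end{proof}

\begin{lem}\label{lem:one}
Let $Y\in\mathcal C(\omega,\theta)$. Let $u:\R\to[0,1]$ be log-concave with bounded support and $\bar u=\int u\,d\nu>0$. Put $K=\int(u/\bar u)\log(u/\bar u)\,d\nu$. Then
\begin{equation}\label{eq:one}
|\E u(Y)-\bar u|\le C\int\theta(\br y)|u-\bar u|\,d\nu+C\int\omega(\br y)\big(\sqrt u-\sqrt{\bar u}\big)^2d\nu+C\omega(1)\,\bar u\,e^K\ind\{K\ge1\}.
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:one}]
The points $t_i=\operatorname{sgn}(i)\sqrt{|i|}$, $i\in\mathbb Z$, cut the line into cells. Put
\[
I_i^r=[t_{i-r},t_{i+r}]\quad(r=1,2,3),\qquad h_i=1/\br{t_i},\qquad\pi_i=h_i\phi(t_i).
\]
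Each cell in $I_i^3$ has length comparable to $h_i$. On $I_i^3$ the functions $\phi(y)$, $\omega(\br y)$, $\theta(\br y)$ are comparable to their values $\phi(t_i),\omega_i,\theta_i$ at $t_i$. Also $|x^2-y^2|\le3$ for $x\in I_i^2$ and $y\in I_i^1$.

Let $\Delta$ be the law of $Y$ minus $\nu$, and let $D(y)=\Delta((-\infty,y])$. By \eqref{eq:C1} and \eqref{eq:C2}, splitting at $0$ if necessary,
\begin{equation}\label{eq:local}
|\Delta(I)|\le C\omega_i\pi_i,\qquad\Big|\int_ID(y)\,dy\Big|\le C\theta_ih_i\pi_i\qquad\text{for every interval }I\subset I_i^1 .
\end{equation}
Let $\zeta_i$ be linear on each cell, equal to $1$ at $t_i$ and to $0$ at all other grid points. Put $g_i=\zeta_i(u-\bar u)$. Since $\sum\zeta_i=1$, we have $\E u(Y)-\bar u=\sum_i\int g_i\,d\Delta$.

Let $v=\log(u/\bar u)$ and $b_i=\sup_{I_i^2}|v|\in[0,\infty]$. Lemma \ref{lem:lc}(a) shows that
\begin{equation}\label{eq:large}
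|v|\ge\min(b_i,1)/4\quad\text{on a subinterval of $I_i^3$ of $\nu$-measure at least }c\pi_i .
\end{equation}

\emph{Case 1: $b_i\le1$.} By concavity, $v'$ is monotone and $|v'|\le Cb_i/h_i$ on $I_i^1$. Hence $g_i$ is Lipschitz, and $g_i'=\bar u\{\zeta_i'(e^v-1)+\zeta_ie^vv'\}$ has total variation at most $C\bar ub_i/h_i$ on $\R$. Two integrations by parts, \eqref{eq:local} and \eqref{eq:large} give
\[
\Big|\int g_i\,d\Delta\Big|\le C\theta_i\pi_i\bar ub_i\le C\int_{I_i^3}\theta(\br y)|u-\bar u|\,d\nu .
\]

In the remaining cases $b_i>1$. Put $M_i=\sup_{I_i^1}u$. The functions $\zeta_iu$ and $\zeta_i\bar u$ are log-concave, so their superlevel sets are subintervals of $I_i^1$. Integrating \eqref{eq:local} over the levels gives
\begin{equation}\label{eq:first}
\Big|\int g_i\,d\Delta\Big|\le C\omega_i\pi_i(M_i+\bar u).
\end{equation}
Let $\mu$ be the mean of the log-concave density $f=u\phi/\bar u$.

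\emph{Case 2: $b_i>1$ and $M_i\le e^4\bar u$.} On the interval in \eqref{eq:large} we have $(\sqrt u-\sqrt{\bar u})^2\ge c\bar u$. So \eqref{eq:first} is at most $C\int_{I_i^3}\omega(\br y)(\sqrt u-\sqrt{\bar u})^2d\nu$.

\emph{Case 3: $M_i>e^4\bar u$ and $\mu\notin I_i^2$.} Let $x$ lie in the outer cell of $I_i^2$ on the side of $\mu$, and let $y\in I_i^1$. Then $x$ is between $y$ and $\mu$, so Lemma \ref{lem:lc}(b) gives $f(x)\ge\min\{f(y),f(\mu)\}\ge f(y)/e$. Hence $u(x)\ge e^{-3}M_i\ge e\bar u$. Thus $(\sqrt u-\sqrt{\bar u})^2\ge cM_i$ on this cell, and the bound of Case 2 holds again.

\emph{Case 4: $M_i>e^4\bar u$ and $\mu\in I_i^2$.} This occurs for at most five indices $i$. For $y\in I_i^1$, Lemma \ref{lem:lc}(b) and the convexity of $-\log\phi$ give
\[
K=\int f\log f-\int f\log\phi\ge\log f(y)-1-\log\phi(\mu)\ge v(y)-3 .
\]
So $K\ge\log(M_i/\bar u)-3\ge1$. As $\omega_i\pi_i\le C\omega(1)$, \eqref{eq:first} is at most $C\omega(1)\bar ue^K\ind\{K\ge1\}$.

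The intervals $I_i^3$ have bounded overlap, so summing over $i$ proves \eqref{eq:one}.
\end{proof}

\begin{lem}\label{lem:tensor}
Let $Y=(Y_1,\dots,Y_p)$ have independent components, each in $\mathcal C(\omega,\theta)$. Then
\[
\sup_{A\in\A^{sp}(s)}|\Pb(Y\in A)-\Pb(Z\in A)|\le C\Big\{k\,\theta(\sqrt\ell)+\log(es)\,\omega\big(\sqrt{\log(ep)}\big)\Big\}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:tensor}]
Put $\omega_*=\omega(\sqrt{\log(ep)})$ and $y_*=2\sqrt{\log(ep)}$, so that $\omega(\br{y_*})\le81\omega_*$. We may assume $81\omega_*\le1/2$, since otherwise the claim is trivial.

We may also assume that each $A_J$ in \eqref{eq:sparse} is bounded and open. Indeed, with respect to any finite Borel measure, a convex Borel set is approximated from inside by convex hulls of compact subsets, and a compact convex set is approximated by its open neighbourhoods. Apply this to the sum of the laws of $(Y_j)_{j\in J}$ and $(Z_j)_{j\in J}$. Then $A$ is bounded, open and convex.

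\emph{Step 1: interpolation.} Let $F_j$ be the law of $Y_j$. For $t\in[0,1]$, let $\Gamma\subset\{1,\dots,p\}$ contain each index independently with probability $t$, and take $Y,Z,\Gamma$ independent. Put $\xi_j=Z_j$ for $j\in\Gamma$ and $\xi_j=Y_j$ otherwise. The $\xi_j$ are independent with laws $t\nu+(1-t)F_j$. Define the bounded open, possibly empty, intervals
\[
L_j=\{y\in\R:\ (\xi_1,\dots,\xi_{j-1},y,\xi_{j+1},\dots,\xi_p)\in A\}.
\]
The function $P(t)=\Pb(\xi\in A)$ is a polynomial, and we have to bound $|P(1)-P(0)|$. By the product rule, and because $L_j$ is independent of the event $\{j\in\Gamma\}$,
\begin{equation}\label{eq:der}
P'(t)=\sum_{j=1}^p\E(\nu-F_j)(L_j)=\frac1t\,\E\sum_{j\in\Gamma}(\nu-F_j)(L_j),\qquad0<t\le1 .
\end{equation}

\emph{Step 2: sparsity.} For every real $b$, \eqref{eq:C1} gives
\[
\bPhi(b)\le4\Pb(\pm Y_j\ge b)+1/p,\qquad
|\Pb(\pm Y_j\ge b)-\bPhi(b)|\le\omega(\br b)\bPhi(|b|)\le C\omega_*\{\bPhi(b)+1/p\}.
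\]
For the first inequality, consider $b<0$, $0\le b\le y_*$ and $b>y_*$ separately. For the last one, note that $\omega(\br b)\bPhi(|b|)\le C\omega(1)e^{-b^2/4}\le C\omega_*/p$ when $|b|>y_*$. Hence, for each non-empty bounded open interval $I$,
\begin{equation}\label{eq:int}
\nu(I^c)\le4\Pb(\xi_j\notin I)+2/p,\qquad|(\nu-F_j)(I)|\le C\omega_*\{\nu(I^c)+1/p\}.
\end{equation}
If $\xi\notin A$, then $\xi$ violates the constraint for some $J$ with $|J|=s$, and $L_j$ is empty for all $j\notin J$. If $\xi\in A$, then $\xi_j\in L_j$ for all $j$. In both cases $\sum_j\ind\{L_j\neq\emptyset,\ \xi_j\notin L_j\}\le s$. As $\xi_j$ and $L_j$ are independent, \eqref{eq:der} and \eqref{eq:int} yield
\begin{equation}\label{eq:infl}
\sum_{j=1}^p\E\big[\ind\{L_j\ne\emptyset\}\,\nu(L_j^c)\big]\le6s,\qquad|P'(t)|\le Cs\omega_* .
\end{equation}

\emph{Step 3: convexity.} Condition on $\mathcal G=\sigma(\Gamma,Y)$. The event $\{\xi\in A\}$ becomes $\{(Z_j)_{j\in\Gamma}\in A'\}$ for a bounded open convex set $A'\subset\R^\Gamma$. Put $\bar u=\Pb(\xi\in A\mid\mathcal G)$ and, for $j\in\Gamma$, put $u_j(y)=\Pb(y\in L_j\mid\mathcal G)$, the Gaussian measure of the slice of $A'$ at $y$. By (R4), $u_j$ is log-concave. It has bounded support, $\int u_j\,d\nu=\bar u$, and
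\[
tP'(t)=\E\sum_{j\in\Gamma}\int u_j\,d(\nu-F_j).
\]
If $\bar u=0$, then $A'$ is empty and all $u_j$ vanish. Otherwise we apply Lemma \ref{lem:one} to each $u_j$, writing $K_j$ for its entropy $K$. We have
\begin{equation}\label{eq:bes}
\sum_{j\in\Gamma}\int(u_j-\bar u)^2d\nu\le1,\qquad\sum_{j\in\Gamma}K_j\le\log(1/\bar u).
\end{equation}
The first bound is Bessel's inequality, since the $u_j(Z_j)-\bar u$ are the projections of $\ind_{A'}$ on mutually orthogonal subspaces. For the second, the Gaussian measure conditioned on $A'$ has relative entropy $\log(1/\bar u)$ with respect to the product measure $\nu^{\Gamma}$. This is at least the sum of the relative entropies $K_j$ of its marginals. We now sum each of the three terms of \eqref{eq:one} over $j\in\Gamma$.

\emph{First term.} Suppose $s\le\sqrt p$, so that $k=s$. By Jensen's inequality,
\[
\int|u_j-\bar u|\,d\nu\le\E\Big[\int|\ind_{L_j}-\nu(L_j)|\,d\nu\,\Big|\,\mathcal G\Big]=2\E[\nu(L_j)\nu(L_j^c)\mid\mathcal G].
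\]
So \eqref{eq:infl} gives $\E\sum_{j\in\Gamma}\int|u_j-\bar u|\,d\nu\le12ts$. The range $|y|\le2\sqrt\ell$ therefore contributes at most $Ctk\theta(\sqrt\ell)$ in expectation. By the Cauchy--Schwarz inequality and \eqref{eq:bes}, the range $|y|>2\sqrt\ell$ contributes at most
\[
\E|\Gamma|^{1/2}\Big(\int_{|y|>2\sqrt\ell}\theta(\br y)^2d\nu\Big)^{1/2}\le C\sqrt{tp}\;\theta(1)e^{-\ell/2}\le C\sqrt t\,k\,\theta(1).
\]
If $s>\sqrt p$, the Cauchy--Schwarz argument on the whole line gives $C\sqrt{tp}\,\theta(1)$. In both cases the total is at most $C\sqrt t\,k\,\theta(\sqrt\ell)$.

\emph{Second term.} The inequality $(\sqrt z-1)^2\le z\log z-z+1$ gives $\int(\sqrt{u_j}-\sqrt{\bar u})^2d\nu\le\bar uK_j$. Also $(\sqrt{u_j}-\sqrt{\bar u})^2\le1$. Splitting at $|y|=y_*$, the sum is at most
\[
C\omega_*\,\bar u\log(1/\bar u)+Cp\int_{|y|>y_*}\omega(\br y)\,d\nu\le C\omega_* .
\]

\emph{Third term.} A sum of numbers that are at least $2$ does not exceed their product. So \eqref{eq:bes} gives $\sum_{j\in\Gamma}\bar ue^{K_j}\ind\{K_j\ge1\}\le1$, and the sum is at most $C\omega_*$.

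Altogether,
\[
|P'(t)|\le Ct^{-1/2}k\,\theta(\sqrt\ell)+Ct^{-1}\omega_* .
\]
Integrate this over $[1/s,1]$, and integrate the bound in \eqref{eq:infl} over $[0,1/s]$.
\end{proof}

The next two lemmas verify \eqref{eq:C1} and \eqref{eq:C2} for our statistics.

\begin{lem}\label{lem:md}
Let $(M_\delta)$ hold with $0<\delta\le1$. Put $q=2+\delta$ and suppose $d=d_{n,\delta}\ge1$. Let $R$ be $T_{nj}$ or $W_{nj}$, and let $R^\circ=\max\{-d,\min(R,d)\}$. Then $R^\circ\in\mathcal C(\omega,\omega)$ with $\omega(x)=C(x/d)^q$, and $\Pb(R\neq R^\circ)\le Ce^{-d^2/2}$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:md}]
H\"older's inequality gives $\sum_i\Pb(X_{ij}\ne0)\ge d^{2q/\delta}\ge d^6$. Hence $n\ge d^6$ and $\Pb(V_{nj}=0)\le e^{-d^6}\le Cd^{-q}\bPhi(d)$. So (R1), applied to $\pm X_{ij}$, gives for $R=T_{nj}$
\begin{equation}\label{eq:md}
|\Pb(\pm R>t)-\bPhi(t)|\le C(\br t/d)^q\,\bPhi(t),\qquad0\le t<d .
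\end{equation}
For $W_{nj}$ we use Efron's identity \cite{Ef}. With $t'=t\{n/(n+t^2-1)\}^{1/2}$ and $0\le t<d$, we have $t'<d$, $t/2\le t'\le2t$ and $|t'-t|\le C\br t^3/n$. Therefore
\begin{equation}\label{eq:efron}
\Pb(\pm W_{nj}>t)=\Pb(\pm T_{nj}>t'),\qquad|\bPhi(t')/\bPhi(t)-1|\le C\br t^4/n\le C(\br t/d)^q .
\end{equation}
So \eqref{eq:md} holds for $R=W_{nj}$ as well. Letting $t\uparrow d$ bounds $\Pb(R\ne R^\circ)$.

For $R^\circ$, \eqref{eq:md} remains true for $t\ge d$, because then $\Pb(\pm R^\circ>t)=0$ and $\br t/d\ge1$. This is \eqref{eq:C1}. Integrating it over $[t,\infty)$ gives \eqref{eq:C2}.
\end{proof}

\begin{lem}\label{lem:sym}
Let the entries be symmetric, and define the moderate function $\theta_n(x)=\max_j\E\min(1,x^4\Lambda_{nj})$. Let $\tilde W_{nj}$ equal $W_{nj}$ if $|T_{nj}|\le n^{1/4}$, and $T_{nj}$ otherwise. Then $T_{nj}$ and $\tilde W_{nj}$ belong to $\mathcal C(C\sqrt{\theta_n},C\theta_n)$.
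\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:sym}]
\emph{Step 1: \eqref{eq:C2} for $T_{nj}$.} Given $(|X_{ij}|)_{i\le n}$ with $V_{nj}>0$, the variable $T_{nj}$ is distributed as $R=\sum a_i\varepsilon_i$, where $\sum a_i^2=1$ and $\lambda:=\sum a_i^4=\Lambda_{nj}$. Fix $t\ge0$ and put $h=\br t$. It suffices to show
\begin{equation}\label{eq:rad}
|\E(R-t)_+-\E(N-t)_+|\le C\min(1,\lambda h^4)\,\phi(t)/h^2 .
\end{equation}
On $\{V_{nj}=0\}$ we have $R=0$ and $\lambda=1$, and \eqref{eq:rad} is trivial. If $\lambda h^4>1/16$, it follows by integrating (R3). So assume $h\le y_0:=\lambda^{-1/4}/2$.

Put $z=h+\mathrm iy$ and $m(z)=\prod_i\cosh(a_iz)$. The formula $x_+=(2\pi)^{-1}\int_\R e^{zx}z^{-2}dy$ and the identity $h^2/2-ht=(1-t^2)/2$ bound the left side of \eqref{eq:rad} by
\[
C\phi(t)\int_\R e^{-h^2/2}\,\big|m(z)-e^{z^2/2}\big|\,|z|^{-2}\,dy .
\]
We show that the integral is at most $C\lambda h^2$.

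For $|y|\le y_0$ we have $\lambda|z|^4\le1$ and $|a_iz|\le1$. Hence $m(z)=\exp\{z^2/2+O(\lambda|z|^4)\}$, and this range contributes at most $C\lambda\int|z|^2e^{-y^2/2}dy\le C\lambda h^2$.

For $|y|>y_0$, the term $e^{z^2/2}$ contributes at most $Ce^{-cy_0^2}\le C\lambda$. To treat $m(z)$, put $Q(y)=\sum_i\sin^2(a_iy)$. Since $|\cosh(a_iz)|^2=\cosh^2(a_ih)-\sin^2(a_iy)$ and $|a_i|h\le1$, we have $|m(z)|\le e^{h^2/2-cQ(y)}$. For $|y|\le y_1:=\lambda^{-1/2}$,
\[
Q(y)\ge y^2-\lambda y^4/3\ge y^2/2 .
\]
So the range $y_0<|y|\le y_1$ contributes at most $C\lambda$. Now let $I$ be any closed interval of length $y_1$, and let $y'$ minimize $Q$ on $I$. The function $\sqrt Q$ is even and subadditive, so for $y\in I$
\[
4Q(y)\ge Q(y-y')\ge(y-y')^2/2 .
\]
Hence $\int_Ie^{-cQ}dy\le C$. The range $|y|>y_1$ thus contributes at most $C\sum_{l\ge1}(ly_1)^{-2}\le C\lambda$. This proves \eqref{eq:rad}.

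\emph{Step 2: \eqref{eq:C2} for $\tilde W_{nj}$.} We drop the subscripts $n,j$. On $\{|T|\le n^{1/4}\}$ we have $|\tilde W-T|\le C\br T^3/n$. Since $\min(1,x^4/n)\le\theta_n(x)\le1$, it follows that everywhere
\[
|\tilde W-T|\le C\theta_n(\br T)/\br T\le C/\br T .
\]
If $\max(\tilde W,T)>t\ge0$, this forces $\br T\ge c\br t$ and $T\ge t-C/\br t$. As $\theta_n$ is moderate, (R3) gives
\[
\E\big|(\tilde W-t)_+-(T-t)_+\big|\le C\frac{\theta_n(\br t)}{\br t^4}\,\E\big[\br T^3\ind\{T\ge t-C/\br t\}\big]\le C\theta_n(\br t)\frac{\phi(t)}{\br t^2}.
\]

\emph{Step 3: \eqref{eq:C1}.} Let $Y$ be $T$ or $\tilde W$. By symmetry $H(t)=\E(Y-t)_+-\E(N-t)_+$ is even. For $t\ge0$ put $\epsilon=\sqrt{\theta_n(\br t)}/\br t\le1/\br t$. Since $y\mapsto\Pb(Y>y)$ is monotone,
\[
\bPhi(t+\epsilon)+\frac{H(t)-H(t+\epsilon)}\epsilon\le\Pb(Y>t)\le\bPhi(t-\epsilon)+\frac{H(t-\epsilon)-H(t)}\epsilon .
\]
By \eqref{eq:C2}, both ends are within $C\epsilon\phi(t)\le C\sqrt{\theta_n(\br t)}\,\bPhi(t)$ of $\bPhi(t)$.
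\end{proof}

The last lemma supplies all our lower bounds.

\begin{lem}\label{lem:low}
Let $Y=(Y_1,\dots,Y_p)$ have iid components satisfying \eqref{eq:C2} with a moderate $\theta$. Let $x\ge1/2$, $M\ge1$, $r\in\{1,\dots,p\}$ and $\beta=1-\E e^{xY_1-x^2/2}$. Suppose that
\[
\theta(x)\le M\beta,\qquad r\beta\le1,\qquad r^2e^{2x^2}\le Mp .
\]
Then some $A\in\A^{sp}(r)$ satisfies $\Pb(Y\in A)-\Pb(Z\in A)\ge c_Mr\beta$, where $c_M>0$ depends only on $M$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:low}]
In this proof constants may depend on $M$. Put $w(y)=e^{xy-x^2/2}$, so that $w(y)^2\phi(y)=e^{x^2}\phi(y-2x)$. Let $g$ be a $C^2$ function with $|g'|\le2xw^2$ and $|g''|\le4x^2w^2$. Taylor's formula reads
\[
g(y)=g(0)+g'(0)y+\int_0^\infty\{g''(t)(y-t)_++g''(-t)(-y-t)_+\}\,dt .
\]
Together with \eqref{eq:C2} it gives
\[
|\E g(Y_1)-\E g(N)|\le C\theta(1)+Cx^2e^{x^2}\E\theta(\br{N+2x})\le Ce^{2x^2}\theta(x).
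\]
Apply this to $g=w^2$ and to $g=a^{-2}(e^{-aw}-1+aw)$, where $a>0$. We get
\begin{equation}\label{eq:swap}
\E w(Y_1)^2\le Ce^{2x^2},\qquad\E e^{-aw(Y_1)}-\E e^{-aw(N)}\ge a\beta-Ca^2e^{2x^2}\beta .
\end{equation}

Choose disjoint blocks $J_1,\dots,J_r\subset\{1,\dots,p\}$ of size $m=\lfloor p/r\rfloor$. Then $e^{2x^2}/m\le2M/r$. Define
\[
G(y)=\prod_{b=1}^r\Big(\frac1m\sum_{j\in J_b}w(y_j)\Big).
\]
Fix $\rho>0$. Take independent standard exponential variables $\eta_{\mathbf j}$, indexed by $\mathbf j=(j_1,\dots,j_r)\in J_1\times\dots\times J_r$, and let
\[
A=\Big\{y:\ \rho m^{-r}\prod_{b=1}^rw(y_{j_b})\le\eta_{\mathbf j}\ \text{ for all }\mathbf j\Big\}.
\]
Each constraint is an upper bound on $y_{j_1}+\dots+y_{j_r}$, so $A\in\A^{sp}(r)$. A fixed point $y$ lies in $A$ with probability $e^{-\rho G(y)}$. It therefore suffices to prove $\E e^{-\rho G(Y)}-\E e^{-\rho G(Z)}\ge cr\beta$ for a suitable $\rho$.

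Take $Y$ and $Z$ independent and replace $Z_j$ by $Y_j$, one index at a time. At the step for $j\in J_b$, write $G=\Pi\cdot(\Sigma+w(y_j)/m)$. Here $\Pi$ is the product of the other block averages and $\Sigma$ is the rest of the $b$th average. The variables $\Pi$, $\Sigma$ and $(Y_j,Z_j)$ are independent. Each block average has mean in $[1-\beta,1]$ and variance at most $Ce^{2x^2}/m\le C/r$. Hence
\[
\E\Sigma\le1,\qquad\E\Pi\ge(1-\beta)^{r-1}\ge e^{-1},\qquad\E\Pi^2\le C .
\]
Use \eqref{eq:swap} with $a=\rho\Pi/m$, and the inequality $e^{-z}\ge1-z$. The step increases $\E e^{-\rho G}$ by at least
\[
\frac{\rho\beta}m\,\E\big[\Pi e^{-\rho\Pi\Sigma}\big]-C\frac{\rho^2\beta e^{2x^2}}{m^2}\,\E\Pi^2\ \ge\ \frac{\rho\beta}m\big(e^{-1}-C\rho\big).
\]
Choose $\rho$ small, depending only on $M$, and add the $rm$ steps.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:BE}]
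Put $q=2+\delta$ and $d=d_{n,\delta}$. We may assume that $k\ell^{q/2}d^{-q}$ is below a small absolute constant. Then $d\ge1$, and \eqref{eq:logs} gives $\log(ep)\le d^2/4$. By Lemma \ref{lem:md}, clipping all components of $T_n$ or $W_n$ at $\pm d$ changes the vector with probability at most $Cpe^{-d^2/2}\le Cd^{-q}$. For the clipped vector, Lemmas \ref{lem:tensor} and \ref{lem:md} bound the error by
\[
Cd^{-q}\big\{k\ell^{q/2}+\log(es)\log^{q/2}(ep)\big\}.
\]
By \eqref{eq:logs} this is at most $Cd^{-q}k\ell^{q/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:BEsym}]
We have $\vartheta_n=\theta_n(\sqrt\ell)$, and \eqref{eq:logs} gives $\theta_n(\sqrt{\log(ep)})\le4\log^2(ek)\vartheta_n$. Lemmas \ref{lem:tensor} and \ref{lem:sym} now give the upper bound for $T_n$ and for $\tilde W_n=(\tilde W_{nj})_{j\le p}$.

To pass to $W_n$, we may assume that $k\vartheta_n$ is below a small absolute constant. Then $\ell^2/n\le\vartheta_n$, and \eqref{eq:logs} with $q=4$ gives $\log(ep)\le\sqrt n/4$. By (R3),
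\[
\Pb(W_n\neq\tilde W_n)\le Cpe^{-\sqrt n/2}\le C/n\le C\vartheta_n .
\]

For the lower bound take $x=\sqrt{\ell/2}$ and $\beta=1-\E e^{xT_{n1}-x^2/2}$. We have $y^2/2-\log\cosh y\ge c\min(1,y^4)$ for all real $y$. So for $\sum a_i^2=1$,
\[
e^{-x^2/2}\prod_i\cosh(xa_i)\le\exp\Big\{-c\min\Big(1,x^4\sum_ia_i^4\Big)\Big\}.
\]
Condition on $(|X_{i1}|)_{i\le n}$, and use $e^{-x^2/2}\le e^{-1/4}$ on $\{V_{n1}=0\}$. This gives $\beta\ge c\theta_n(x)\ge c\vartheta_n/4$. Let $r=\lfloor\min(k,1/\beta)\rfloor$. Then $1\le r\le s$, $r\beta\le1$ and $r^2e^{2x^2}\le k^2e^\ell=ep$. By Lemma \ref{lem:sym}, Lemma \ref{lem:low} applies with an absolute $M$. Hence $\tau_n(s)\ge cr\beta\ge c\min(1,k\vartheta_n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:low}]
(a) Put $q=2+\delta$ and $b=\max(\sqrt{n/\ell},\,n^{1/q})$. Let $X_{11}$ be symmetric, with $|X_{11}|=b$ with probability $b^{-q}$ and $|X_{11}|=1$ otherwise. The moment conditions hold. As $b^{-q}\le1/n$, exactly one of $|X_{11}|,\dots,|X_{n1}|$ equals $b$ with probability at least
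\[
nb^{-q}/e=\min\big(1,n^{-\delta/2}\ell^{q/2}\big)/e .
\]
On that event $\ell\sqrt{\Lambda_{n1}}\ge\ell b^2/(b^2+n)\ge1/2$. Thus $\vartheta_n\ge c\min(1,n^{-\delta/2}\ell^{q/2})$, and Theorem \ref{th:BEsym} gives the claim.

(b) Here constants may depend on the law, and $n$ is large. The class $\A^{sp}(s)$ is invariant under $y\mapsto-y$, so we may assume $\E X_{11}^3>0$. Put $d=d_{n,1}\asymp n^{1/6}$. Let $Y$ be $T_n$ or $W_n$ with all components clipped at $\pm d$, and let $D(y)=\Pb(Y_1\le y)-\Phi(y)$.

By Lemma \ref{lem:md}, \eqref{eq:C2} holds with $\theta(x)=Cx^3/\sqrt n$, and $|D(y)|\le Cn^{-1/2}\br y^2\phi(y)$ for all $y$. By (R2) there is a constant $y_0\ge1$ such that
\[
D(y)\ge cn^{-1/2}y^2\phi(y),\qquad y_0\le y<d .
\]
For $W_n$ this also uses \eqref{eq:efron}, whose relative error $O(\br y^4/n)$ is $O(\br y/\sqrt n)$ in this range. Integration by parts gives
\[
\beta=1-\E e^{xY_1-x^2/2}=x\int\phi(y-x)\frac{D(y)}{\phi(y)}\,dy .
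\]
Let $2y_0\le x\le d/4$. The range $|y-x|\le x/2$ contributes at least $cx^3/\sqrt n$. Outside it $|y|\le3|y-x|$, so the rest is at most $Cx/\sqrt n$ in absolute value. Hence there is a constant $x_0\ge1$ such that $\beta\ge cx^3/\sqrt n$ for $x_0\le x\le d/4$.

Now choose
\[
x=\min\big\{\max(x_0,\sqrt{\ell/2}),\,d/4\big\},\qquad r=\lfloor\min(k,1/\beta)\rfloor,\qquad p'=\min\big(p,\lceil r^2e^{2x^2}\rceil\big).
\]
Then $\beta\ge c\min(1,n^{-1/2}\ell^{3/2})$, $1\le r\le\min(s,p')$ and $r^2e^{2x^2}\le e^{1+2x_0^2}p'$. Lemma \ref{lem:low}, applied to the first $p'$ components, gives a set in $\A^{sp}(s)$ which depends only on these components and has discrepancy at least
\[
cr\beta\ge c\min\big(1,n^{-1/2}k\ell^{3/2}\big).
\]
Finally, $r\le C\sqrt n$, so $p'\le Cne^{d^2/8}$. Removing the clipping changes the probability of this set by at most $Cp'e^{-d^2/2}=o(n^{-1/2})$, uniformly in $p$ and $s$.
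\end{proof}

\begin{proof}[Proofs of Theorems \ref{th:uclt}--\ref{th:t} and Propositions \ref{prop:nec} and \ref{prop:sym}]
Theorem \ref{th:uclt} and Proposition \ref{prop:nec} follow from Theorem \ref{th:BE} and Proposition \ref{prop:low}. Theorem \ref{th:sym} follows from Theorem \ref{th:BEsym}, because $\log^2(ek)\sqrt{\vartheta_n}\le C\sqrt{k\vartheta_n}$. Proposition \ref{prop:sym}(b) then follows from $\vartheta_n\ge\min(1,\ell^2/n)$.

For Proposition \ref{prop:sym}(a), let $q=2+\delta\le4$. Since $\min(1,z^2)\le z^{q/2}$ for $z\ge0$,
\[
\min(1,\ell^2\Lambda_{nj})\le\ind\{V_{nj}^2<B_{nj}^2/2\}+\sum_{i=1}^n\big(2\ell X_{ij}^2/B_{nj}^2\big)^{q/2}.
\]
The von Bahr--Esseen inequality \cite{vBE} with exponent $q/2\in[1,2]$ gives $\E|V_{nj}^2-B_{nj}^2|^{q/2}\le C\sum_i\E|X_{ij}|^q$. By Markov's inequality, $\vartheta_n\le C\ell^{q/2}d_{n,\delta}^{-q}$, and Theorem \ref{th:sym} applies.

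The upper bounds used here, and Proposition \ref{prop:low}(b), were proved for $\gamma_n(s)$ as well. This gives Theorem \ref{th:t}.
\end{proof}

\end{document}
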